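# A short proof of the error bound for the eikonal equation with the Soner boundary condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Deckelnick, Elliott and Styles proved an $O(h^{1/2})$ error bound for an upwind discretization of the eikonal equation with a point source and the Soner boundary condition. We give a short proof in their setting: a bounded planar Lipschitz domain with piecewise $C^2$ boundary, a positive Lipschitz slowness function and a source at a grid point. There is no doubling of variables. One averaging operator turns the exact and the discrete solution into approximate subsolutions of each other's problem. The argument shows that, for small $h$, any solution of the scheme has an error of order $h^{2/3}$. An example shows that this exponent cannot be increased under these assumptions.

**Mathematics Subject Classification** 49L25 · 65N06 · 65N15

## 1 Introduction

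Consider a bounded Lipschitz domain $\Omega\subset\mathbb R^2$ with piecewise $C^2$ boundary $\Gamma$, a source $x_0\in\Omega$ and a positive Lipschitz function $a$ on $\bar\Omega$. A signal that leaves $x_0$ and moves in $\bar\Omega$ with speed $1/a$ first reaches $x$ at the time

$$u(x)=\inf\Big\{\int_0^1 a(\xi)\,|\xi'|\,dr \;\Big|\; \xi\in W^{1,\infty}([0,1],\bar\Omega),\ \xi(0)=x_0,\ \xi(1)=x\Big\}. \tag{1.1}$$

With $\nu$ denoting the outer normal, this function solves, in the viscosity sense,

$$|\nabla u|=a\ \text{ in }\Omega\setminus\{x_0\},\qquad u(x_0)=0,\qquad \nabla u\cdot\nu\ge0\ \text{ on }\Gamma. \tag{1.2}$$

Deckelnick, Elliott and Styles [7] studied the recovery of $a$ from the values of $u$ on $\Gamma$. Their analysis rests on the estimate $\max|u-U|\le C\sqrt h$ for the solution $U$ of an upwind scheme on a grid through $x_0$ with small mesh size $h$, see [7, Theorem 2.6]. Our purpose is to give a simpler proof of this theorem.

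The proof in [7] doubles the variables, as in Crandall and Lions [6]. It combines an inward shift due to Soner [15], a localising penalty, a scaling argument of Ishii [8] and a global Lipschitz bound for $U$, and it is run once for each sign of the error. Doubling remains the standard route to the order $1/2$ for eikonal solvers, see [12, 14] and the discussion in [13]. State-constrained limits of schemes on graphs are treated in [3] for $C^{1,1}$ domains. Under semiconcavity assumptions, first order convergence of a semi-Lagrangian scheme is obtained in [1].

We argue differently. Both $u$ and $U$ are the largest subsolutions of their problems, so it suffices to turn each into an approximate subsolution of the other problem. We do this by averaging over a ball of radius $\delta$ that has been pushed into $\Omega$. The same lemma then gives both signs of the error. The averaging costs $O(\delta)$, and the passage between derivatives and difference quotients costs $O(h^2/\delta^2)$. The choice $\delta=h^{2/3}$ gives the bound $Ch^{2/3}$, which contains the theorem of [7].

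Several ingredients are borrowed. Mollifying subsolutions of convex equations is classical [11]. Its use for error bounds, including the exchange of the roles of equation and scheme, is due to Krylov [9] and to Barles and Jakobsen [2]. We keep Soner's shift, and Ishii's scaling appears in Lemma 2.2. Working with the square root of a density, as in Lemma 3.1, is familiar from statistics [10]. That a quadratic Hamiltonian can improve on the order $1/2$ is known for the vanishing viscosity method [5]. We have not found the present argument, or the order $2/3$ for this scheme, in the literature.

In Sect. 2 we describe the scheme and prove the elementary facts that we need about it. The error bound is proved in Sect. 3, and no result of [7] on the scheme is used. Sect. 4, which is not needed for the proof, shows that the exponent is optimal.

## 2 The state equation and its discretization

### 2.1 The continuous problem

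Let $\Omega$, $x_0$ and $a$ be as above, with $0<A_m\le a\le A_M$. As in [7], we suppose that there are a continuous map $\eta:\bar\Omega\to\mathbb R^2$ and $\epsilon>0$ such that

$$B_{\epsilon s}(x+s\eta(x))\subset\Omega,\qquad x\in\bar\Omega,\ 0<s\le\epsilon. \tag{2.1}$$

We write $d(x)=\operatorname{dist}(x,\mathbb R^2\setminus\Omega)$. Constants $C$, and the meaning of "small $h$", depend only on $\Omega$, $\eta$, $\epsilon$, $A_m$, $A_M$ and $\operatorname{lip}(a)$.

A viscosity solution of (1.2) is a function in $C^0(\bar\Omega)$ that vanishes at $x_0$, is a subsolution in $\Omega\setminus\{x_0\}$ and is a supersolution in $\bar\Omega\setminus\{x_0\}$. It is classical that (1.1) is the unique such function [4, 15], and from now on we work only with (1.1).

By concatenation of paths, $|u(x)-u(y)|\le\int_0^1 a(\xi)|\xi'|\,dr$ for every path $\xi$ from $x$ to $y$ in $\bar\Omega$. In a Lipschitz domain there is such a path of length at most $C|x-y|$, and at interior points we can locally use segments. Hence

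$$0\le u\le C,\qquad \operatorname{lip}(u)\le C,\qquad |\nabla u|\le a\ \text{ a.e. in }\Omega. \tag{2.2}$$

### 2.2 The scheme

Let $E=\{\pm e_1,\pm e_2\}$ and $\Omega_h=\Omega\cap h\mathbb Z^2$, and suppose that $x_0\in\Omega_h$. Each $x\in\Omega_h$ has one neighbour in each direction $e\in E$. This is $x+he$ if that point lies in $\Omega$, and otherwise a point $x+se\in\Gamma$ with $0<s\le h$. The boundary points that arise form the set $\Gamma_h$. The neighbours of $y\in\Gamma_h$ are those points of $\Omega_h$ that have $y$ as a neighbour.

We regard $G_h=\Omega_h\cup\Gamma_h$ as a graph and write $\mathcal N_x$ for the set of neighbours of the node $x$. Every edge has length at most $h$, and every node has at most one neighbour in each direction. For $V:G_h\to\mathbb R$ put

$$H_hV(x)=\bigg(\sum_{y\in\mathcal N_x}\Big[\Big(\frac{V(x)-V(y)}{|x-y|}\Big)^+\Big]^2\bigg)^{1/2}.$$

The scheme of [7] is

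$$U(x_0)=0,\qquad H_hU=a\ \text{ on }G_h\setminus\{x_0\}. \tag{2.3}$$

**Lemma 2.1** *If $U$ solves (2.3), then $G_h$ is connected, $U\ge0$, and $H_hU\le a$ on all of $G_h$. In particular, $U$ changes by at most $A_Mh$ along an edge.*

*Proof* Every node other than $x_0$ has a neighbour with a smaller value of $U$. Passing repeatedly to such a neighbour, we must end at $x_0$. Thus $G_h$ is connected, $U\ge0$ and $H_hU(x_0)=0$. □

**Lemma 2.2** *Let $U$ solve (2.3) and let $\lambda>0$.*

(a) *If $v\in C^1(\mathbb R^2)$ and $|\nabla v|\le\lambda a$ in $\bar\Omega$, then $v-v(x_0)\le\lambda u$ in $\bar\Omega$.*

(b) *If $H_hV\le\lambda a$ on $G_h$, then $V-V(x_0)\le\lambda U$ on $G_h$.*

*Proof* For (a), integrate $\nabla v$ along the paths in (1.1). For (b), let $\mu>\lambda$ and let $x$ be a maximum point of $V-\mu U$. Then $V(x)-V(y)\ge\mu(U(x)-U(y))$ for all $y$, so that $\mu H_hU(x)\le H_hV(x)\le\lambda a(x)$. By (2.3) this forces $x=x_0$. Now let $\mu\downarrow\lambda$. □

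**Remark 2.3** The error bound is a statement about a given solution of (2.3), so its proof needs no existence result. We note, however, that a solution exists exactly when $G_h$ is connected, and that it is unique by Lemma 2.2(b). Indeed, on a connected graph the functions with $V(x_0)=0$ and $H_hV\le a$ form a nonempty compact set. Their pointwise maximum belongs to this set by the monotonicity used above. It solves (2.3), since its value could be raised at any node $x\ne x_0$ with strict inequality. Connectedness can fail near an acute corner, where a point of $\Omega_h$ may have all four lattice neighbours outside $\Omega$.

### 2.3 The grid near the boundary

The following fact takes the place of the discrete Lipschitz estimate in [7].

**Lemma 2.4** *For every $K>0$ there are $N$ and $h_1>0$, depending only on $K$ and $\Omega$, with the following property. If $h\le h_1$ and $G_h$ is connected, then every node is joined by at most $N$ edges to a node at which $d\ge Kh$.*

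*Proof* Cover $\Gamma$ by finitely many charts in which $\Omega=\{\psi>0\}$, where $\psi=t-\gamma(s)$ in rotated coordinates $(s,t)$ and $\gamma$ is Lipschitz and piecewise $C^2$. Let $L$ be a Lipschitz constant for all the functions $\psi$, and put $n=\lceil 2LK\rceil$.

Consider $x\in\Omega_h$ with $d(x)<Kh$. For small $h$ the ball $\bar B_{(n+K)h}(x)$ lies in one chart, and $0<\psi(x)\le LKh$. Call $x$ *exceptional* if its coordinate $s$ is within $nh$ of a break point $s_0$ of $\gamma$. In that case $x$ is within a fixed multiple of $h$ of the corner $(s_0,\gamma(s_0))$. The number of exceptional nodes is therefore at most some $N_0$ independent of $h$.

If $x$ is not exceptional, then $\psi$ has uniformly bounded second derivatives on $\bar B_{nh}(x)$. Since $|\nabla\psi(x)|\ge1$, there is $e\in E$ with $\partial_e\psi(x)\ge1/\sqrt2$, and for small $h$ we have $\partial_e\psi\ge1/2$ on this ball. Hence $x+he,\dots,x+nhe$ lie in $\Omega_h$ and $\psi(x+nhe)\ge LKh$. This gives $d(x+nhe)\ge Kh$.

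Finally, join an arbitrary node by a simple path to a node with $d\ge Kh$; such a node exists for small $h$. No two consecutive nodes of the path lie in $\Gamma_h$. Within $2N_0+1$ steps it therefore meets a node of $\Omega_h$ that is not exceptional, and we can take $N=2N_0+1+n$. □

## 3 Error analysis

Throughout this section $U$ solves (2.3), $h$ is small and $\delta=h^{2/3}$.

### 3.1 The averaging operator

Choose a polynomial map $\tilde\eta$ with $|\tilde\eta-\eta|\le\epsilon/2$ on $\bar\Omega$, and put $\zeta=4\tilde\eta/\epsilon$. Then (2.1) gives

$$B_{2r}(x+r\zeta(x))\subset\Omega,\qquad x\in\bar\Omega,\ 0<r\le\epsilon^2/4. \tag{3.1}$$

Fix $\varphi\in C_c^\infty(B_1(0))$ with $\int\varphi^2=1$, and define

$$\rho(y)=\delta^{-2}\varphi(y/\delta)^2,\qquad Tx=x+\delta\zeta(x),\qquad Sf(x)=(f*\rho)(Tx).$$

Thus $Sf$ is smooth, and for $x\in\bar\Omega$ the value $Sf(x)$ is a weighted mean of $f$ over $B_\delta(Tx)\subset\Omega$.

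We apply $S$ to $u$, extended by zero, and to an interpolant of $U$. Let $\bar U=U(x)$ on the cell $x+[0,h)^2$ for each $x\in\Omega_h$, and let $\bar U=0$ elsewhere. Let $\hat U(y)$ be the mean of $\bar U$ over the square $y+[0,h]^2$. On a cell whose four corners lie in $\Omega_h$, the function $\hat U$ is the bilinear interpolant of $U$.

Our first lemma is a form of Jensen's inequality in which each component may be evaluated at a slightly different point.

**Lemma 3.1** *Let $b>0$, and let $g_e\ge0$, $e\in E$, be measurable functions with $\sum_e g_e^2\le b^2$ a.e. in $B_{\delta+4h}(y)$. Then the vector $m\in\mathbb R^E$ with entries $m_e=\sup_{|z|\le4h}(g_e*\rho)(y+z)$ satisfies*

$$|m|\le b\,(1+Ch^2/\delta^2).$$

*Proof* For $|z|\le4h$ let $\varphi_z=\delta^{-1}\varphi((y+z-\cdot)/\delta)$. In the $L^2$ norm we have $\|\varphi_z\|=1$ and $\theta:=\|\varphi_z-\varphi_0\|^2\le Ch^2/\delta^2$. Moreover,

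$$\varphi_z^2=\varphi_0(2\varphi_z-\varphi_0)+(\varphi_z-\varphi_0)^2,\qquad \|2\varphi_z-\varphi_0\|^2=1+2\theta\le(1+\theta)^2 .$$

The Cauchy–Schwarz inequality now gives

$$(g_e*\rho)(y+z)=\int g_e\varphi_z^2\le(1+\theta)\|g_e\varphi_0\|+b\theta\le\|g_e\varphi_0\|+2b\theta .$$

Since $\sum_e\|g_e\varphi_0\|^2\le b^2$, the claim follows from the triangle inequality in $\mathbb R^E$. □

**Lemma 3.2** *Let $v=Su$ or $v=S\hat U$. Then*

$$|\nabla v|\le(1+C\delta)\,a(x)\ \text{ on }\bar B_h(x)\text{ for each }x\in\bar\Omega,\qquad H_hv\le(1+C\delta)\,a\ \text{ on }G_h .$$

*Proof* Write $v=Sf$ and fix $x\in\bar\Omega$. We may assume that $7h<\delta$. By (3.1) we have $B_{2\delta}(Tx)\subset\Omega$, and on this ball $a\le b:=a(x)+C\delta$. We choose functions $g_e$ to which Lemma 3.1 applies with $y=Tx$, and for which

$$\partial_e(f*\rho)\le m_e\quad\text{on }\bar B_{2h}(Tx),\qquad e\in E. \tag{3.2}$$

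If $f=u$, take $g_e=(\partial_eu)^+$. Then $\sum_eg_e^2=|\nabla u|^2\le b^2$ by (2.2), and (3.2) holds because $\partial_e(u*\rho)=(\partial_eu)*\rho$.

If $f=\hat U$, take $g_e=(D_e\bar U)^+$, where $D_ew=(w-w(\cdot-he))/h$. Suppose that the cell of a lattice point $x'$ meets $B_{\delta+4h}(Tx)$. Then $x'$ and its four lattice neighbours lie in $B_{2\delta}(Tx)$. On this cell, therefore, $\sum_eg_e^2=(H_hU(x'))^2\le b^2$ by Lemma 2.1. Next, $(\hat U*\rho)(y)$ is the mean of $\bar U*\rho$ over the square $y+[0,h]^2$. Its derivative in the direction $e$ is thus the mean of $(D_e\bar U)*\rho$ over the side of this square with outer normal $e$. For $y\in\bar B_{2h}(Tx)$ that side lies in $\bar B_{4h}(Tx)$, and (3.2) follows.

In both cases Lemma 3.1 and $h^2/\delta^2=\delta$ give $|m|\le a(x)+C\delta$. In particular, the derivatives in (3.2) are bounded in absolute value by $C$. Since $DT=I+O(\delta)$, the map $T$ sends $\bar B_h(x)$ into $\bar B_{2h}(Tx)$, and the chain rule yields

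$$\partial_ev\le m_e+C\delta\quad\text{on }\bar B_h(x),\qquad e\in E .$$

If $x$ is a node with a neighbour $x-se$, $s>0$, then integration along the edge gives the same bound for $(v(x)-v(x-se))/s$. Take positive parts, square and sum over $e$. We find that $|\nabla v|$ on $\bar B_h(x)$ and $H_hv(x)$ are both at most $|m|+C\delta$. This proves the lemma, since $a\ge A_m$. □

**Lemma 3.3** *On $G_h$ we have $|Su-u|\le C\delta$ and $|S\hat U-U|\le C\delta$.*

*Proof* Let $Z=1+\max_{\bar\Omega}|\zeta|$, so that $B_\delta(Tx)\subset B_{Z\delta}(x)$. The first bound then follows from (2.2).

For the second, put $K=2(1+Z)$ and consider first a node $x$ with $d(x)\ge Kh$. Let $y\in B_\delta(Tx)$ and $x_t=x+t(y-x)$, $0\le t\le1$. We have $d(x_t)\ge t\delta$ by (3.1) with $r=t\delta$, and also $d(x_t)\ge Kh-Zt\delta$. Together these give $d(x_t)\ge2h$. Every cell that meets the segment from $x$ to $y$ therefore has its corners in $\Omega_h$, and $|\nabla\hat U|\le\sqrt2A_M$ on it by Lemma 2.1. Hence $|\hat U(y)-U(x)|\le C\delta$, and averaging over $y$ proves the bound at $x$.

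By Lemmas 2.1 and 2.4, any other node is at most $N$ edges away from a node of this kind. Along each edge $U$ and $S\hat U$ change by at most $Ch$, by Lemmas 2.1 and 3.2. □

### 3.2 Error estimate

**Theorem 3.4** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with piecewise $C^2$ boundary that satisfies (2.1). Let $a$ be Lipschitz on $\bar\Omega$ with $0<A_m\le a\le A_M$, and let $u$ be the viscosity solution of (1.2). There are $C$ and $h_0\in(0,1]$, depending only on $\Omega$, $\eta$, $\epsilon$, $A_m$, $A_M$ and $\operatorname{lip}(a)$, such that the following holds. If $0<h\le h_0$, $x_0\in\Omega_h$ and $U$ solves (2.3), then*

$$\max_{x\in G_h}|u(x)-U(x)|\le Ch^{2/3}\le C\sqrt h .$$

*Proof* By Lemma 3.2 we can apply Lemma 2.2 with $\lambda=1+C\delta$. This gives

$$S\hat U-S\hat U(x_0)\le\lambda u,\qquad Su-Su(x_0)\le\lambda U\qquad\text{on }G_h .$$

Using Lemma 3.3 and $u(x_0)=U(x_0)=0$, we obtain

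$$U\le(1+C\delta)u+C\delta,\qquad u\le(1+C\delta)U+C\delta\qquad\text{on }G_h .$$

Since $u\le C$, the first inequality shows that $U\le C$, and the two together give $|u-U|\le C\delta$. □

**Remark 3.5** If only the order $1/2$ is wanted, one can take $\delta=\sqrt h$ and dispense with Lemma 3.1. The usual Jensen inequality and $\|\rho(\cdot+z)-\rho\|_{L^1}\le C|z|/\delta$ give $|m|\le b(1+Ch/\delta)$, which is then enough.

## 4 An example

**Theorem 4.1** *Let $\Omega=(-1,1)^2$, $x_0=0$ and $a(x)=1+|x_1-x_2|$. If $1/h$ is an even integer larger than $125$, then the solution of (2.3) satisfies*

$$U(x^*)-u(x^*)\ge\frac{h^{2/3}}{4\sqrt2}\qquad\text{at }x^*=(\tfrac12,\tfrac12).$$

*Proof* The graph $G_h$ is connected, so $U$ exists by Remark 2.3. All edges have length $h$. Put $\tau=h^{1/3}\le1/5$ and $\beta=1+\tau^2/4$, so that

$$\beta^2+h\le1+\tau^2-h. \tag{4.1}$$

Define a convex function $\chi$ by $\chi(0)=0$ and $\chi'(r)=\max(-\tau,\min(r/\tau,\tau))$, and let

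$$V(x)=\frac{\beta(x_1+x_2)+\chi(x_1-x_2)}{\sqrt2}.$$

At a node $x$ write $r=x_1-x_2$, $p=(\chi(r)-\chi(r-h))/h$ and $q=(\chi(r+h)-\chi(r))/h$. Then $p\le q$. Since $\chi'(r)^2\le|r|$ for all $r$, we also have $p^2,q^2\le|r|+h$. As $V$ is increasing in both variables, only the neighbours $x-he_1$ and $x-he_2$ can contribute to $H_hV(x)$. Using (4.1) and $\beta\ge1$, we find

$$(H_hV(x))^2\le\frac{(\beta+p)^2+(\beta-q)^2}{2}\le1+|r|+(\tau^2-h)-(q-p).$$

If $|r|\le\tau^2-h$, then $q-p=h/\tau=\tau^2$. Otherwise $\tau^2-h<|r|$. In either case the right-hand side is at most $1+2|r|\le a(x)^2$.

Lemma 2.2(b) now gives $U(x^*)\ge V(x^*)=\beta/\sqrt2$. On the other hand $u(x^*)=1/\sqrt2$, because $a\ge1$ with equality on the diagonal. □
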